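# Stochastic Stein Discrepancies Across Gaussian Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Stein discrepancies (SSDs) assess a sample using only a minibatch of likelihood terms at each sample point. Gorham, Raj, and Mackey (2020) proved that, with probability 1, an SSD does not vanish unless the sample converges to its target. Their argument relies on solutions of the Stein equation, three successive approximations of those solutions, and generalized Fourier transforms. We give a short, self-contained proof that uses none of these. Every SSD in their theorem dominates an integral of Gaussian-kernel SSDs over bandwidths. Wide Gaussians then detect escaping mass, and narrow Gaussians detect an incorrect limit. The proof also removes the Lipschitz assumption on the score and relaxes linear growth to exponential growth. We derive their two companion theorems, on detecting convergence and on stochastic Stein variational gradient descent, from a single coupling.

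## 1 Introduction

Approximate Markov chain Monte Carlo methods gain speed at the price of bias, so their output needs a diagnostic that does not presume convergence to the target $P$. Stein discrepancies [7, 8] provide one without any integration under $P$. For a posterior built from a large dataset, however, they require a full pass through the data at every sample point.

Gorham, Raj, and Mackey [9] replaced each full pass by an independent minibatch. Their central result [9, Thm. 6] is that the resulting *stochastic Stein discrepancy* (SSD) still detects non-convergence with probability 1. It covers the classical and graph Stein sets and the kernel Stein sets of the preconditioned inverse multiquadric (IMQ) and log inverse kernels. Its proof reopens and adapts several long arguments from earlier papers.

Here we prove that theorem directly, for all of its Stein sets and under weaker hypotheses (Theorem 5). The proof consists of one Cauchy–Schwarz inequality and two explicit families of test functions. Beyond basic analysis, it uses only the reproducing property, Prokhorov's theorem, and Hoeffding's inequality. We also give short proofs of the two companion guarantees [9, Thms. 2 and 7].

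Section 2 fixes the Stein operator and Stein sets. Section 3 defines SSDs and discusses earlier proofs. Section 4 states the results, and Section 5 discusses their scope. The proof of the main theorem occupies Apps. B–E and does not use the companion results, which are proved in Apps. A and F.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\mu(h)=\int h\,d\mu$, and $\Rightarrow$ for weak convergence. For $a>0$, $W_a(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^a)^{1/a}$ over couplings of $\mu$ and $\nu$. A kernel $k$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ with norm $\|\cdot\|_k$, and $\|g\|_k^2=\sum_j\|g_j\|_k^2$ for $g\in\mathcal H_k^d$. Positive constants $c,C$ may change from line to line. They never depend on $n$, the minibatches, or the variables $x$ and $t$.

## 2 Measuring Sample Quality

Let $P$ be a probability measure on a convex set $\mathcal X\subseteq\mathbb R^d$, and let $Q_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. The points $x_i\in\mathcal X$ are arbitrary and may depend on $n$. Given an operator $\mathcal T$ and a *Stein set* $\mathcal G$ on which $P(\mathcal Tg)=0$, the Stein discrepancy of $Q_n$ is $\sup_{g\in\mathcal G}|Q_n(\mathcal Tg)|$.

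When $P$ has a positive differentiable density $p$ on $\mathcal X=\mathbb R^d$, the standard choice is the *Langevin operator*
$$
\mathcal Tg=\langle\nabla\log p,g\rangle+\operatorname{div}g=\frac{\operatorname{div}(pg)}{p}. \tag{1}
$$

To define the Stein sets, fix a positive definite matrix $\Gamma$ and parameters $\beta_1\in(-1,0)$, $\beta_2<0$, and $\alpha>0$. With $q(x)=|\Gamma x|^2$, the IMQ and log inverse kernels are
$$
K_1(x,y)=\big(1+q(x-y)\big)^{\beta_1},\qquad K_2(x,y)=\big(\alpha+\log(1+q(x-y))\big)^{\beta_2}.
$$
Fix also a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\|\cdot\|^*$ denote both its dual and the associated matrix norm. The Stein sets of [9, Thm. 6] are the following.

- **(A.1)** The *kernel set* of $K\in\{K_1,K_2\}$ contains the $g\in\mathcal H_K^d$ with $\|(\|g_1\|_K,\dots,\|g_d\|_K)\|^*\le1$.
- **(A.2)** The *classical set* contains the $g$ for which $\|g(x)\|^*$, $\|\nabla g(x)\|^*$, and $\|\nabla g(x)-\nabla g(y)\|^*/\|x-y\|$ are at most 1 for all $x\ne y$.
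- **(A.3)** The *graph set* of a finite graph with vertices in $\mathbb R^d$ contains the $g$ with $\|g(x)\|^*,\|\nabla g(x)\|^*\le1$ at each vertex $x$ and, on each edge $(x,y)$,
$$
\max\left\{\frac{\|g(x)-g(y)\|^*}{\|x-y\|},\ \frac{\|\nabla g(x)-\nabla g(y)\|^*}{\|x-y\|},\ \frac{\|g(x)-g(y)-\nabla g(x)(x-y)\|^*}{\frac12\|x-y\|^2}\right\}\le1 .
$$

We use one textbook fact about kernels, the reproducing property for derivatives [18, Lem. 4.34 and Cor. 4.36]. If $k$ is smooth, then so is every $f\in\mathcal H_k$. If $\ell(f)$ is a finite linear combination of values and partial derivatives of $f$ at given points, then $\ell_yk(\cdot,y)\in\mathcal H_k$ and
$$
\ell(f)=\langle f,\ell_yk(\cdot,y)\rangle_k,\qquad \|\ell\|^2=\|\ell_yk(\cdot,y)\|_k^2=\ell_x\ell_yk(x,y). \tag{2}
$$
Subscripts on $\ell$ indicate the variable on which it acts.

## 3 Stochastic Stein Discrepancies

Suppose $\mathcal T=\sum_{l=1}^L\mathcal T_l$. Let $U$ be the uniform law on the finite set $\Sigma$ of size-$m$ subsets of $\{1,\dots,L\}$. The minibatch operators $\mathcal A_\sigma=\frac Lm\sum_{l\in\sigma}\mathcal T_l$ average to $\mathcal T$ under $U$. In the Langevin case, $p\propto\prod_lp_l$ and
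$$
\mathcal A_\sigma g=\langle b_\sigma,g\rangle+\operatorname{div}g,\qquad b_\sigma=\frac Lm\sum_{l\in\sigma}\nabla\log p_l .
$$

For each $n$, draw $\sigma_1,\dots,\sigma_n$ independently from $U$. The draws for different $n$ may be coupled in any way. The SSD of [9] with Stein set $\mathcal G_n$ is
$$
\mathcal{SS}_n=\sup_{g\in\mathcal G_n}|\Lambda_n(g)|,\qquad \Lambda_n(g)=\frac1n\sum_{i=1}^n(\mathcal A_{\sigma_i}g)(x_i). \tag{3}
$$

Randomness enters our proofs only through a strong law. For every bounded measurable $h$ on $\mathcal X\times\Sigma$,
$$
\frac1n\sum_{i=1}^nh(x_i,\sigma_i)-(Q_n\otimes U)(h)\to0\quad\text{almost surely.} \tag{4}
$$
Indeed, if $|h|\le B$, Hoeffding's inequality [11] bounds the probability of a deviation larger than $\epsilon$ by $2e^{-n\epsilon^2/(2B^2)}$, and the Borel–Cantelli lemma applies. By conditioning, the same bound gives (4) for random points, provided that for each $n$ they are independent of the minibatches.

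### 3.1 Stochastic kernel Stein discrepancies

For the Langevin operator and a smooth kernel $k$, let $S_n(k)=\sup_{\|g\|_k\le1}|\Lambda_n(g)|$. Applying (2) to the functionals $\ell^j(f)=\Lambda_n(fe_j)$ gives the familiar closed form [4, 8, 9, 13]
$$
S_n(k)^2=\sum_{j=1}^d\ell^j_x\ell^j_y\,k(x,y). \tag{5}
$$
The right side is linear in $k$. This will let us decompose $S_n(K_1)^2$ and $S_n(K_2)^2$ over the Gaussian kernels
$$
k_t(x,y)=e^{-tq(x-y)},\qquad t>0 .
$$

**Related work.** For tight sequences, the proof in [9] solves the Stein equation using bounds from [6, 8]. It then smooths, truncates, and smooths the solution again to place it in an auxiliary bounded Stein set. For non-tight sequences, it imports coercive functions from [8, Lem. 16] and [3, Thm. 3], whose RKHS membership rests on generalized Fourier transforms. A change of variables from [2] handles $\Gamma$.

For kernel discrepancies without subsampling, Barp et al. [1] already avoid the Stein equation. They combine tightness with separation, a principle also used in [10]. They obtain separation, for a much larger class of kernels than ours, from the theory of kernel embeddings of Schwartz distributions such as $(\nabla\log p)Q-\nabla Q$. The monograph [14] surveys this theory.

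We keep the division into tight and non-tight sequences from [1, 8, 9], and several ingredients also come from earlier work. Gaussian mixture representations of radial kernels are due to Schoenberg [17]. Wynne, Kasprzak, and Duncan [19] used one to transfer separation from Gaussian to IMQ Stein discrepancies, and [3] relates the log inverse kernel to IMQ kernels. Our test functions in App. C integrate to a variant of the vector field in [8, Lem. 16]. The first step of App. D is an elementary form of the identification in [1], and the use of Hoeffding's inequality follows [9]. Our contribution is to settle both cases, for every Stein set, through one inequality over bandwidths. Test functions then need only lie in Gaussian RKHSs, where they are derivatives or averages of the kernel itself.

### 3.2 Stochastic Stein variational gradient descent

For a differentiable kernel $k$ on $\mathbb R^d$, define
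$$
F(x,\sigma,z)=b_\sigma(x)k(x,z)+\nabla_xk(x,z),\qquad \bar F(x,z)=\nabla\log p(x)k(x,z)+\nabla_xk(x,z).
$$
Round $r$ of Stein variational gradient descent (SVGD) [15] pushes the current law $\mu$ forward by $z\mapsto z+\epsilon_r\,\mu(\bar F(\cdot,z))$, where $\epsilon_r>0$ is a step size. Let $Q_{n,r}$ and $Q_{\infty,r}$ be its iterates from an $n$-point empirical measure $Q_{n,0}$ and from a law $Q_{\infty,0}$.

Stochastic SVGD (SSVGD) [9] draws fresh independent minibatches in each round and moves $x_i$ to $x_i+\frac{\epsilon_r}n\sum_jF(x_j,\sigma_j,x_i)$. Let $Q^m_{n,r}$ be its iterates from $Q_{n,0}$.

## 4 Convergence Guarantees

### 4.1 Detecting convergence with SSDs

The first companion result is [9, Thm. 2]. It holds for any decomposable operator and is proved in App. A.

**Theorem 1** (Convergence detection). *Let $\mathcal G=\bigcup_n\mathcal G_n$, and suppose $P(\mathcal Tg)=0$ for all $g\in\mathcal G$. Suppose the functions $\mathcal A_\sigma g$, for $g\in\mathcal G$ and $\sigma\in\Sigma$, are continuous, share a Lipschitz constant on each compact subset of $\mathcal X$, and satisfy $|\mathcal A_\sigma g(x)|\le c(1+|x|^a)$ for some fixed $a,c>0$. If $W_a(Q_n,P)\to0$, then $\mathcal{SS}_n\to0$ almost surely.*

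### 4.2 Detecting non-convergence with SSDs

Throughout this subsection, $\mathcal T$ is the Langevin operator of a positive $C^1$ density $p$, and each $\mathcal G_n$ is one of (A.1)–(A.3). The type of set and the graph may vary with $n$. The argument has three steps:

1. Prop. 2: The SSD controls the Gaussian discrepancies $S_n(k_t)$ on average over $t$.
2. Prop. 3: Small values of $t$ detect escaping mass.
3. Prop. 4: Large values of $t$ detect a weak limit other than $P$.

The first step, proved in App. B, is the only one that looks at the Stein set. Let $\gamma=(1+\beta_1)/4\in(0,\frac14)$.

**Proposition 2** (SSDs dominate Gaussian discrepancies). *For each $\tau>0$, there is a constant $C_\tau$ such that, for all $n$ and all minibatches,*
$$
\int_0^\tau t^{-1/2-\gamma}S_n(k_t)\,dt\le C_\tau\,\mathcal{SS}_n .
$$

The second step, proved in App. C, tests against $-xe^{-tq(x)}$.

**Proposition 3** (Wide Gaussians detect escaping mass). *Suppose that, for some $\kappa>0$ and $\rho\ge0$,*
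$$
\langle b_\sigma(x),x\rangle\le-\kappa|x|^2+\rho\quad\text{for all }x\text{ and }\sigma. \tag{6}
$$
*Then there is a continuous function $V$, with $V(x)\to\infty$ as $|x|\to\infty$, such that $Q_n(V)\le C\,\mathcal{SS}_n$ for all $n$ and all minibatches.*

The third step, proved in App. D, tests against Gaussian smoothings of one compactly supported function.

**Proposition 4** (Narrow Gaussians detect incorrect limits). *Suppose that, for some $\lambda>0$,*
$$
|b_\sigma(x)|\le\lambda e^{\lambda|x|}\quad\text{for all }x\text{ and }\sigma. \tag{7}
$$
*If $Q_n\Rightarrow Q$ along a fixed subsequence for a probability measure $Q\ne P$, then there is a deterministic $\epsilon>0$ such that $\liminf\mathcal{SS}_n\ge\epsilon$ along that subsequence, almost surely.*

These steps yield the main theorem, as we verify in App. E. Its second part is [9, Thm. 6].

**Theorem 5** (Non-convergence detection). *Assume (6) and (7). If $Q_n\not\Rightarrow P$, then there is a deterministic $\epsilon>0$ such that $\limsup_n\mathcal{SS}_n\ge\epsilon$ with probability 1.*

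*In particular, this conclusion holds if $\nabla\log p$ is Lipschitz, $\sup_x|b_\sigma(x)|/(1+|x|)<\infty$ for each $\sigma$, and, for some $\kappa_0>0$ and $\rho_0\ge0$,*
$$
\langle b_\sigma(x)-b_\sigma(y),x-y\rangle\le-\kappa_0|x-y|^2+\rho_0\quad\text{for all }x,y,\text{ and }\sigma. \tag{8}
$$

### 4.3 Convergence of SVGD and SSVGD

The second companion result is [9, Thm. 7], which answered a question of Liu [12]. App. F derives it from the coupling used for Theorem 1.

**Theorem 6** (Many-particle limits of SVGD and SSVGD). *Suppose that $W_1(Q_{n,0},Q_{\infty,0})\to0$ and*
$$
\operatorname{Lip}(\bar F(x,\cdot))\le c(1+|x|),\qquad \operatorname{Lip}(\bar F(\cdot,z))\le c(1+|z|). \tag{9}
$$
*Then $W_1(Q_{n,r},Q_{\infty,r})\to0$ for every $r$. Suppose also that, for each $\sigma$,*
$$
\sup_z|b_\sigma(x)k(x,z)|\le c(1+|x|)\quad\text{and}\quad\sup_z\|\nabla_x(b_\sigma(x)k(x,z))\|_{\mathrm{op}}\text{ is locally bounded in }x. \tag{10}
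$$
*Then $W_1(Q^m_{n,r},Q_{n,r})\to0$ almost surely for every $r$.*

## 5 Discussion and Future Work

The proof isolates why the IMQ and log inverse kernels work. As Gaussian mixtures, they give positive weight to arbitrarily narrow Gaussians, and their weight near $t=0$ is at least a negative power of $t$. The first property identifies the limit, and the second enforces tightness. Subsampling costs one application of (4), with no continuity assumption on the minibatch scores.

Because we argue by compactness, we do not obtain the quantitative bounds that the Stein equation can supply [6, 8]. We also bypass the intermediate results of [9], one of which treats tight sequences for more general kernels. It would be interesting to derive rates of convergence from Prop. 2 by choosing the bandwidth as a function of $\mathcal{SS}_n$.

## A Proof of Theorem 1: Convergence detection

We treat each minibatch as an extra coordinate of its sample point, writing $\widetilde Q_n=\frac1n\sum_i\delta_{(x_i,\sigma_i)}$. The following lemma, proved in App. A.1, allows random points as in (4).

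**Lemma 7** (Coupling points and minibatches). *Suppose $W_a(Q_n,Q)\to0$ almost surely for a fixed law $Q$ on $\mathcal X$. For almost every outcome, an auxiliary probability space carries variables $(X_n,\xi_n)\sim\widetilde Q_n$ and $(X,\xi)\sim Q\otimes U$ such that $X_n\to X$ and $\xi_n=\xi$ eventually, almost surely, and $\mathbb E|X_n|^a\to\mathbb E|X|^a<\infty$.*

We also use generalized dominated convergence: if $0\le\Delta_n\le D_n$, $\Delta_n\to0$ and $D_n\to D$ almost surely, and $\mathbb ED_n\to\mathbb ED<\infty$, then $\mathbb E\Delta_n\to0$. This is Fatou's lemma applied to $D_n-\Delta_n$.

What remains is the classical uniformity of weak convergence over equicontinuous families [16], which the coupling gives directly. Apply Lemma 7 with $Q=P$. Since $\mathbb E[\mathcal A_\xi g(X)]=P(\mathcal Tg)=0$,
$$
\mathcal{SS}_n\le\mathbb E\Delta_n,\qquad\Delta_n=\sup_{g\in\mathcal G}|\mathcal A_{\xi_n}g(X_n)-\mathcal A_\xi g(X)|.
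$$
Here $\Delta_n$ is measurable, being a supremum of continuous functions of the coupled variables. Almost surely, $\{X,X_1,X_2,\dots\}$ is compact and $\xi_n=\xi$ eventually, so the Lipschitz hypothesis gives $\Delta_n\to0$. Since $\Delta_n\le c(2+|X_n|^a+|X|^a)$, we conclude that $\mathbb E\Delta_n\to0$. ∎

### A.1 Proof of Lemma 7: Coupling points and minibatches

Convergence in $W_a$ implies $Q_n\Rightarrow Q$ and $Q_n(|\cdot|^a)\to Q(|\cdot|^a)$. The last moment is finite because $Q$ is at finite $W_a$ distance from a finitely supported measure.

On the separable metric space $\mathcal X\times\Sigma$, a countable family of bounded continuous functions determines weak convergence [5, proof of Thm. 11.4.1]. Applying (4) to each member shows that $\widetilde Q_n\Rightarrow Q\otimes U$ almost surely. By Skorokhod's theorem [5, Thm. 11.7.2], weakly convergent laws on a separable metric space are the laws of almost surely convergent variables. Since $\Sigma$ is finite, $\xi_n\to\xi$ means that $\xi_n=\xi$ eventually. ∎

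## B Proof of Proposition 2: SSDs dominate Gaussian discrepancies

**Reducing to a kernel.** We first show that $S_n(K)\le C\,\mathcal{SS}_n$ for some $K\in\{K_1,K_2\}$. For (A.1), this is the equivalence of norms on $\mathbb R^d$.

For (A.2) and (A.3), take $K=K_1$. By (2) and translation invariance, the functions with $\|g\|_K\le1$ have uniformly bounded derivatives of orders 0, 1, and 2. By Taylor's theorem, a fixed positive multiple of this ball lies in the classical set and in every graph set.

**Writing the kernel as a Gaussian mixture.** Write $K(x,y)=\varphi(q(x-y))$, and let $\eta_s(t)\propto t^{s-1}e^{-t}$ be the gamma probability density with shape $s>0$. For $u>e^{-\alpha}-1$, Euler's gamma integral gives
$$
(1+u)^{-s}=\int_0^\infty e^{-tu}\eta_s(t)\,dt\qquad\text{and}\qquad\varphi(u)=\int_{(0,\infty)}(1+u)^{-s}\,\pi(ds),
$$
where $\pi=\delta_{-\beta_1}$ for $K_1$ and $\pi(ds)=c\,s^{-\beta_2-1}e^{-\alpha s}\,ds$ for $K_2$. Hence
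$$
\varphi(u)=\int_0^\infty e^{-tu}w(t)\,dt,\qquad w(t)=\int\eta_s(t)\,\pi(ds).
$$
This Laplace transform converges on an open interval containing $[0,\infty)$, so it may be differentiated under the integral there. The closed form (5) therefore yields
$$
S_n(K)^2=\int_0^\infty S_n(k_t)^2\,w(t)\,dt. \tag{11}
$$

**Bounding the weight.** For $s\le-\beta_1$, the function $t^{4\gamma}\eta_s(t)\propto t^{s+\beta_1}e^{-t}$ is positive and decreasing. Both choices of $\pi$ give positive mass to $(0,-\beta_1]$. Thus $w(t)\ge c_\tau t^{-4\gamma}$ on $(0,\tau]$ for some $c_\tau>0$. By Cauchy–Schwarz and (11),
$$
\int_0^\tau t^{-1/2-\gamma}S_n(k_t)\,dt\le S_n(K)\Big(\frac1{c_\tau}\int_0^\tau t^{2\gamma-1}\,dt\Big)^{1/2}\le C_\tau\,\mathcal{SS}_n.\qquad∎
$$

## C Proof of Proposition 3: Wide Gaussians detect escaping mass

Let $g_t(x)=-xe^{-tq(x)}$ and $M=\Gamma^\top\Gamma$. The derivative of $k_t(x,y)$ in $y$, at $y=0$ and along $M^{-1}e_j$, is $2t\langle e_j,x\rangle e^{-tq(x)}$. By (2), this function lies in $\mathcal H_{k_t}$ and has squared norm $2t(M^{-1})_{jj}$. Hence
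$$
\|g_t\|_{k_t}^2=\frac{\operatorname{tr}(M^{-1})}{2t}.
$$
For every $\sigma$, assumption (6) gives
$$
\mathcal A_\sigma g_t(x)=\big(-\langle b_\sigma(x),x\rangle-d+2tq(x)\big)e^{-tq(x)}\ge(\kappa|x|^2-\rho-d)\,e^{-tq(x)}.
$$
Define the continuous function
$$
V(x)=(\kappa|x|^2-\rho-d)\int_0^1t^{-\gamma}e^{-tq(x)}\,dt .
$$
Averaging the preceding inequality over the sample and applying Prop. 2, we obtain
$$
Q_n(V)\le\int_0^1t^{-\gamma}\Lambda_n(g_t)\,dt\le C\int_0^1t^{-1/2-\gamma}S_n(k_t)\,dt\le C\,\mathcal{SS}_n .
$$
When $q(x)\ge1$, the range $0<t\le1/q(x)$ contributes at least $e^{-1}q(x)^{\gamma-1}$ to the integral defining $V$. Therefore $V(x)\ge c|x|^{2\gamma}$ for large $|x|$. ∎

## D Proof of Proposition 4: Narrow Gaussians detect incorrect limits

**Choosing a test function.** We claim that $Q(\mathcal Tg)\ne0$ for some compactly supported $C^1$ vector field $g$. Suppose not, and let $\mu(dx)=Q(dx)/p(x)$, which is finite on compact sets. For $\phi\in C_c^\infty(\mathbb R^d)$ and $y\in\mathbb R^d$, taking $g=e_j\phi(\cdot+y)/p$ in (1) gives
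$$
0=Q(\mathcal Tg)=\frac{\partial}{\partial y_j}\int\phi(x+y)\,\mu(dx).
$$
So $\mu$ is translation invariant, and hence a multiple of Lebesgue measure. Since $Q$ and $P$ both have mass 1, this forces $Q=P$, a contradiction. After rescaling, we may fix such a field $g$ with $Q(\mathcal Tg)=2$.

**Smoothing it.** Let $Z$ have density $ce^{-q}$. For $t\ge1$, put
$$
g_t(x)=\mathbb E\,g(x-Z/\sqrt t)=c\,t^{d/2}\int k_t(x,y)g(y)\,dy .
$$
Since $\|k_t(\cdot,y)\|_{k_t}=1$, the second expression shows that $g_t\in\mathcal H_{k_t}^d$ with $\|g_t\|_{k_t}\le Ct^{d/2}$. The first expression gives
$$
|\operatorname{div}g_t(x)|\le\sup_y|\operatorname{div}g(y)|,\qquad e^{\lambda|x|}|g_t(x)|\le\mathbb Ee^{\lambda|Z|}\,\sup_ye^{\lambda|y|}|g(y)| .
$$
By (7), the functions $\mathcal A_\sigma g_t$ are therefore bounded uniformly in $\sigma$ and $t\ge1$. So are their averages $\mathcal Tg_t$, which are continuous and converge pointwise to $\mathcal Tg$ as $t\to\infty$. By bounded convergence, we can fix $\tau\ge1$ with $Q(\mathcal Tg_t)\ge1$ for all $t\ge\tau$.

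**Passing to the limit.** Consider the bounded function $h(x,\sigma)=\int_\tau^{\tau+1}\mathcal A_\sigma g_t(x)\,dt$. The norm bound on $g_t$ and Prop. 2, applied on $(0,\tau+1]$, give
$$
\frac1n\sum_{i=1}^nh(x_i,\sigma_i)=\int_\tau^{\tau+1}\Lambda_n(g_t)\,dt\le C\int_\tau^{\tau+1}S_n(k_t)\,dt\le C'\,\mathcal{SS}_n
$$
for a deterministic constant $C'$. Along the given subsequence, weak convergence and bounded convergence give
$$
(Q_n\otimes U)(h)=\int_\tau^{\tau+1}Q_n(\mathcal Tg_t)\,dt\to\int_\tau^{\tau+1}Q(\mathcal Tg_t)\,dt\ge1 .
$$
By (4), $\liminf\mathcal{SS}_n\ge1/C'$ along the subsequence, almost surely. ∎

## E Proof of Theorem 5: Non-convergence detection

Let $V$ be the function from Prop. 3. If $\sup_nQ_n(V)=\infty$, then $\limsup_n\mathcal{SS}_n=\infty$ for every choice of minibatches.

Otherwise $(Q_n)$ is tight by Markov's inequality, because $V$ is bounded below and tends to infinity. Since $Q_n\not\Rightarrow P$, Prokhorov's theorem provides a subsequence converging weakly to a probability measure $Q\ne P$. This subsequence does not depend on the minibatches, so Prop. 4 proves the first claim.

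For the second claim, a Lipschitz $\nabla\log p$ makes $p$ positive and $C^1$, and linear growth implies (7). Setting $y=0$ in (8) gives
$$
\langle b_\sigma(x),x\rangle\le-\kappa_0|x|^2+\rho_0+|b_\sigma(0)||x|\le-\frac{\kappa_0}2|x|^2+\rho_0+\max_{\sigma'\in\Sigma}\frac{|b_{\sigma'}(0)|^2}{2\kappa_0},
$$
which is (6). ∎

## F Proof of Theorem 6: Many-particle limits of SVGD and SSVGD

**Continuity and growth.** By (9),
$$
|\bar F(x,z)-\bar F(x',z')|\le c(1+|x|)|z-z'|+c(1+|z'|)|x-x'| .
$$
So $\bar F$ is continuous, and taking $x'=z'=0$ bounds it by $C(1+|x|)(1+|z|)$.

Under (10), $F$ has the same two properties. Indeed, $F-\bar F$ is a linear combination of the functions $b_\sigma(x)k(x,z)$. Each is bounded by $c(1+|x|)$, is continuous in $z$, and is locally Lipschitz in $x$ uniformly in $z$.

**Induction on the round.** We show that $W_1(Q^m_{n,r},Q_{\infty,r})\to0$ almost surely. This holds for $r=0$ by assumption. Given the claim for $r$, apply Lemma 7 with $a=1$ and $Q=Q_{\infty,r}$ to the particles and fresh minibatches of round $r$. Let $((Z_n)_n,Z)$ be an independent copy of $((X_n)_n,X)$. Then
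$$
Z_n+\epsilon_r\mathbb E[F(X_n,\xi_n,Z_n)\mid Z_n]\sim Q^m_{n,r+1},\qquad Z+\epsilon_r\mathbb E[F(X,\xi,Z)\mid Z]\sim Q_{\infty,r+1}.
$$
Hence $W_1(Q^m_{n,r+1},Q_{\infty,r+1})\le\mathbb E\Delta_n$, where
$$
\Delta_n=|Z_n-Z|+\epsilon_r|F(X_n,\xi_n,Z_n)-F(X,\xi,Z)| .
$$
Continuity gives $\Delta_n\to0$ almost surely, and the growth bound gives
$$
\Delta_n\le D_n=C(1+|X_n|)(1+|Z_n|)+C(1+|X|)(1+|Z|).
$$
By independence and convergence of first moments, $\mathbb ED_n\to\mathbb E\lim_nD_n<\infty$. Generalized dominated convergence gives $\mathbb E\Delta_n\to0$, completing the induction.

The same induction with $\bar F$ in place of $F$ uses only (9) and proves $W_1(Q_{n,r},Q_{\infty,r})\to0$. The triangle inequality then gives $W_1(Q^m_{n,r},Q_{n,r})\to0$ almost surely. ∎
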